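# A Finite Field Removes Hysteresis from Every Smooth Uniformly Convex Ferromagnet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ferromagnet is hysteretic when its energy has several local minimizers. Proportional control through the applied field can select a state reliably only if it leaves a single one. It is proven that this happens at a finite gain in every smooth, uniformly convex, three-dimensional sample of any size, with the stray field and Lipschitz quadratic anisotropy included. In a homogeneous ellipsoid, the surviving state can be any prescribed uniform magnetization. In smooth samples of arbitrary shape, all local minimizers satisfy an explicit saturation bound that does not depend on shape or size. If the stray field is omitted and the target lies on the easy axis, the critical gain is exactly the anisotropy constant. Above this gain, arbitrarily weak random impulses drive every nonanticipating weak solution to the target, almost surely in $L^2$. In one dimension the convergence is exponential in mean square in $H^1$.

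**Keywords:** Hysteresis, Equilibrium, Lyapunov function, Micromagnetics, Nonlinear control systems, Partial differential equations

## 1 Introduction

A ferromagnet stores information in the stable equilibria of the Landau–Lifshitz equation. The coexistence of these equilibria produces hysteresis [1]. It also makes the equation hard to control, since a trajectory aimed at one of them can be captured by another. The usual remedy is a strong field, which is expected to leave only one stable state. The classical theory of magnetization reversal starts from such a saturated state [2]. Justifying this requires information about *all* local minimizers of the energy, for which comparison with a uniform state gives no bound.

Chow and Morris [3] studied the proportional control $u=k(r-m)$ in one dimension, with exchange energy only. They obtained global exponential stability for large gain when $u$ is added to the equation. When $u$ is an applied field, they obtained stability and left asymptotic stability open. Chow [4] later gave a local result for a range of gains. Switching by uniform fields has been analysed in small ellipsoids [5]. On the two-dimensional torus, controllability holds under a small-energy or hemisphere condition [6]. In an ellipsoid, a strong field can make the uniform state a global minimizer and locally attracting [7], but this does not exclude other stable states. The closest result on all local minimizers is due to Alouges, Di Fratta and Merlet [8]. They are nearly uniform in *small* uniformly convex particles, and exactly uniform in small ellipsoids.

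The main result here, Theorem 9, has no smallness assumption. In any smooth uniformly convex sample, with the stray field included, the energy has exactly one local minimizer once the gain exceeds a finite value. Singular states are allowed. Theorem 5 treats arbitrary shapes. It bounds the coercive field, and it shows that without the stray field the Stoner–Wohlfarth threshold [9] along the easy axis is exact in every geometry. For that model, Theorems 12 and 13 give global stabilization by adding weak impulses. Theorem 13 also gives local exponential stability without impulses, for every positive gain, in the setting of [3].

The proofs rest on two families of variations.

* The first acts on the values of the magnetization by Möbius maps. Along it the exchange energy is harmonic and the field energy is superharmonic. Conformal variations are a classical test of stability for maps into spheres [10], where $S^2$ is the borderline case. A related instability result for networks is in [11].
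* The second acts on the sample. It develops the convexity argument of [12], [13] and its version with inner variations in [8]. The new feature is a frame of four vector fields for which the applied field cancels exactly.

The final step is a small-energy uniqueness argument in the spirit of [14]. That a uniform field moves a single spin by Möbius maps is known [15], and impulse trains have been used to stabilize uncoupled spins [16].

Section 2 describes the model. The results are stated and proven in Section 3. Section 4 contains examples.

## 2 Landau–Lifshitz Equation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be bounded, connected and smooth, with outward normal $n$. The magnetization $m(x,t)\in S^2$ satisfies
$$
\partial_tm=m\times H-\nu\,m\times(m\times H),\qquad H=\Delta m-Nm+u,\qquad \partial_nm|_{\partial\Omega}=0, \tag{1}
$$
where $\nu>0$ and $u$ is the applied field. The exchange constant has been scaled into the size of $\Omega$. The $L^2(\Omega)$ inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and repeated indices are summed.

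The operator $N$ is self-adjoint on $L^2(\Omega;\mathbb R^3)$, with $0\le N\le\kappa$. Two cases are singled out.

* In the **full model**, $d=3$ and $N=N_s+A$. Here $-N_sm=-\nabla\Delta^{-1}\operatorname{div}(m1_\Omega)$ is the stray field. The anisotropy $A(x)$ is a nonnegative symmetric matrix, Lipschitz in $x$.
* In the **uniaxial model**, $Nm=K(m-(m\cdot r)r)$, where $K\ge0$ and $r$ is the target. The equation of [3] is the case $d=1$, $K=0$.

For a target $r\in S^2$ and a gain $k>0$, the control is
$$
u=k(r-m). \tag{2}
$$
The term $-km$ exerts no torque, so (2) acts as the uniform field $kr$. Define
$$
y=1-m\cdot r=\tfrac12|m-r|^2,\qquad e=\tfrac12|\nabla m|^2+ky,\qquad V(m)=\int_\Omega e+\tfrac12\langle m,Nm\rangle .
$$
Let $Y(m)\in[0,2]$ be the mean of $y$ over $\Omega$. The derivative of the energy $V$ is $V'(m)v=\langle\nabla m,\nabla v\rangle+\langle Nm-kr,v\rangle$.

A *weak solution* of (1), (2) on $[0,T]$ is a map $m\in L^\infty(0,T;H^1(\Omega;S^2))$ with the following properties. There is $G\in L^2(\Omega\times(0,T))$ with $G\cdot m=0$ such that, for almost every $t$,
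$$
\partial_tm=m\times G+\nu G,\qquad V'(m)v=-\langle G,v\rangle\quad\text{for all }v\in H^1\cap L^\infty\text{ with }v\cdot m=0. \tag{3}
$$
Furthermore, for every $t$,
$$
V(m(t))+\nu\int_0^t\|G\|^2\le V(m(0)). \tag{4}
$$
This is the usual definition [17], [18], written in terms of the tangential field $G$. Taking $v=\psi\times m$ in (3) gives, for smooth $\psi$,
$$
\langle m\times\partial_am,\partial_a\psi\rangle+\langle m\times(Nm-kr+G),\psi\rangle=0. \tag{5}
$$

A state is called **stable** if it is a local minimizer of $V$ in $H^1(\Omega;S^2)$, not necessarily strict. It then satisfies (5) with $G=0$. By (4), any equilibrium that attracts an $H^1$-neighbourhood of itself is stable in this sense. A global minimizer exists by the direct method.

Three known results will be used. In the first, the bounded term $N$ does not affect the construction in [17].

**Theorem 1** [17]. *Every $m_0\in H^1(\Omega;S^2)$ is the initial value of a weak solution defined for all $t\ge0$.*

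**Lemma 2** [19]. *The operator $N_s$ satisfies $0\le N_s\le1$. It is bounded on $L^q(\Omega)$ for $1<q<\infty$, and on $H^1(\Omega)$.*

**Theorem 3** [20]. *Let $d=3$, and suppose that $\int_{\Omega\cap B_\rho}w^2\le\Lambda\rho$ for every ball $B_\rho$ of radius $\rho$. Then*
$$
\|w\psi\|_{L^{3/2}}\le C\sqrt\Lambda\,\|\psi\|_{W^{1,3/2}(\Omega)} .
$$

This is Fefferman's inequality with exponent $3/2$ and potential $|w|^{3/2}1_\Omega$, applied to an extension of $\psi$.

## 3 Controller Design

We first determine which stable states survive under (2) in a sample of arbitrary shape.

Choose axes with $r=(0,0,1)$. Use the coordinate $z=(m_1+im_2)/(1-m_3)$ on $S^2$, so that $r$ corresponds to $z=\infty$. For $p=(b,\lambda)\in\mathbb H=\mathbb C\times(0,\infty)$, let $g_p:S^2\to S^2$ be the map
$$
z\mapsto (z-b)/\lambda .
$$
Every $g_p$ fixes $r$, and $o=(0,1)$ gives the identity. Regard $\mathbb H$ as hyperbolic space, with Laplacian
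$$
\mathcal L=\lambda^2(\Delta_b+\partial_\lambda^2)-\lambda\partial_\lambda .
$$

**Lemma 4.** *Let $m\in H^1(\Omega;S^2)$, and let $y_p$, $Y_p$ be the values of $y$, $Y$ for $g_pm$. Then*
$$
\mathcal L\,V(g_pm)\le-2k\int_\Omega y_p^2+4\kappa|\Omega|\sqrt{2Y_p}. \tag{6}
$$
*In the uniaxial model,*
$$
\mathcal L\,V(g_pm)=-2\int_\Omega y_p^2\,\big(k-K+2K(2-y_p)\big). \tag{7}
$$
*If $p$ is within hyperbolic distance $\varepsilon$ of $o$, then $e^{-2\varepsilon}y\le y_p\le e^{2\varepsilon}y$.*

**Proof.** Fix a value of $m$ other than $r$; the identities extend to $r$ by continuity. Put
$$
P=\frac{\lambda}{\lambda^2+|z-b|^2}.
$$
The conformal factor of $g_p$ is $(1+|z|^2)P$. Also $y_p=2\lambda P$, and the first two components of $g_pm$ form the complex number $2(z-b)P$.

Let $\Gamma(f,h)=\lambda^2\nabla_pf\cdot\nabla_ph$, so that $\mathcal L(fh)=f\mathcal Lh+h\mathcal Lf+2\Gamma(f,h)$. Differentiation gives
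$$
\mathcal L\lambda=-\lambda,\quad \mathcal LP=-P,\quad \Gamma(P,P)=P^2,
$$
$$
\Gamma(\lambda,P)=\lambda P(1-y_p),\quad \Gamma(z-b,P)=-y_p(z-b)P .
$$
It follows that
$$
\mathcal LP^2=0,\qquad \mathcal Ly_p=-2y_p^2,\qquad \Gamma(y_p,y_p)=2y_p^2(2-y_p), \tag{8}
$$
$$
\mathcal L(g_pm)=-(1+2y_p)(g_pm-r)-y_pr. \tag{9}
$$
The first identity in (8) shows that $\|\nabla(g_pm)\|^2$ is harmonic in $p$. The third shows that $\log y_p$ is 2-Lipschitz, which is the last assertion.

In the uniaxial model the remaining energy density is
$$
U(y)=(k+K)y-\tfrac K2y^2 .
$$
By (8), $\mathcal Ly_p^2=8y_p^2(1-y_p)$, and (7) follows.

In general, replace $N$ by $N'=N-\kappa/2$. This changes $V$ by a constant, and $\|N'\|\le\kappa/2$. Put $\xi_i=\lambda\partial_{p_i}(g_pm)$. From (9), $|g_pm|=1$ and $y_p\le2$,
$$
|\mathcal L(g_pm)|^2=2y_p+7y_p^2+4y_p^3\le32y_p,
$$
$$
\xi_i\cdot\xi_i=-g_pm\cdot\mathcal L(g_pm)=2y_p+y_p^2\le4y_p .
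$$
The Laplacian of the quadratic part of $V$ is therefore
$$
\langle N'g_pm,\mathcal L(g_pm)\rangle+\langle\xi_i,N'\xi_i\rangle\le\tfrac\kappa2|\Omega|\big(\sqrt{32Y_p}+4Y_p\big)\le4\kappa|\Omega|\sqrt{2Y_p}.
$$
Together with (8), this gives (6). ∎

**Theorem 5.**

*(a) For any $\Omega$ and any $N$ with $0\le N\le\kappa$, every stable state satisfies*
$$
\frac1{|\Omega|}\int_\Omega m\cdot r\ \ge\ 1-2\Big(\frac\kappa k\Big)^{2/3}. \tag{10}
$$

*(b) In the uniaxial model, for any $\Omega$ and $k>0$, the target $r$ is the only stable state if and only if $k\ge K$.*

**Proof.** If $m$ is stable, then $V(g_pm)$ has a local minimum at $o$, so its Laplacian there is nonnegative. By (6),
$$
kY^2\le\frac k{|\Omega|}\int_\Omega y^2\le2\kappa\sqrt{2Y}, \tag{11}
$$
which proves (a).

If $k>K$, then (7) gives $y=0$. If $k=K$, it gives $y\in\{0,2\}$ almost everywhere. Since $y\in H^1$, this means $m\equiv r$ or $m\equiv-r$. The latter is not stable, because $U$ is then strictly increasing on $[0,2]$.

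If $k<K$, put $v=m+r$. Then
$$
V(m)-V(-r)=\tfrac12\|\nabla v\|^2+\tfrac{K-k}2\|v\|^2-\tfrac K8\int_\Omega|v|^4 .
$$
Since $H^1\subset L^4$, the state $-r$ is stable. ∎

The first variation along the dilations will also be needed. The field $\xi=\partial_\lambda(g_pm)|_{p=o}=(m\cdot r)m-r$ satisfies $|\xi|^2=y(2-y)$ and
$$
V'(m)\xi=\int_\Omega(1-y)|\nabla m|^2+k\int_\Omega y(2-y)+\langle Nm,\xi\rangle . \tag{12}
$$

We now turn to the full model. Estimate (10) still allows stable states that differ from $r$ on a small set. The next three lemmas lead to their exclusion in convex samples.

Let $s$ be the signed distance to $\partial\Omega$, positive inside. Extend the normal by $n=-\nabla s$, and put $\Omega_t=\{0<s<t\}$. For a smooth vector field $X$, let $\Psi_t(x)=x+tX(x)$. In these lemmas $t$ is a deformation parameter.

Write $S_{ab}=\partial_am\cdot\partial_bm$. Let $\hat m$ be the trace of $m$, extended to both sides of $\partial\Omega$ as a constant along normals. Let $\hat e$ and $\hat S$ be the corresponding densities. The idea of working with boundary traces of local minimizers, without a regularity theory, comes from [8].

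**Lemma 6.** *In the full model, the trace of a stable state belongs to $H^1(\partial\Omega;S^2)$, and*
$$
\int_{\Omega_t}|\nabla m-\nabla\hat m|^2=o(t)\qquad\text{as }t\downarrow0. \tag{13}
$$
*For every smooth $X$,*
$$
\int_\Omega\big(e\operatorname{div}X-\partial_aX^bS_{ab}\big)=\int_{\partial\Omega}\hat e\,X\cdot n+\langle Nm,X^a\partial_am\rangle . \tag{14}
$$

**Proof.** First let $X=n$ near $\partial\Omega$, and put
$$
c_0=\int_\Omega\big(\partial_aX^bS_{ab}-\tfrac12|\nabla m|^2\operatorname{div}X\big)+\langle Nm-kr,X^a\partial_am\rangle .
$$
For small $t>0$, the map $\Psi_{-t}$ sends $\Omega$ onto $\{s>t\}$, and $m\circ\Psi_{-t}\to m$ in $H^1$. A change of variables gives
$$
0\le V(m\circ\Psi_{-t})-V(m)=-\tfrac12\int_{\Omega_t}|\nabla m|^2-c_0t+o(t).
$$
Hence $\limsup t^{-1}\int_{\Omega_t}|\nabla m|^2\le-2c_0$.

The maps $(x,\tau)\mapsto m(x-t\tau n)$ on $\partial\Omega\times(0,1)$ converge in $L^2$ to the trace. Their tangential gradients are bounded in $L^2$. Thus the trace is in $H^1(\partial\Omega)$, and these gradients converge weakly to its gradient.

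From now on, extend $m$ outside $\Omega$ by $\hat m$. The extension is $H^1$ and takes values in $S^2$, so outward deformations are also admissible:
$$
0\le V(m\circ\Psi_t)-V(m)=\tfrac t2\int_{\partial\Omega}|\nabla\hat m|^2+c_0t+o(t).
$$
Combining the two inequalities,
$$
\limsup_{t\downarrow0}\frac1t\int_{\Omega_t}|\nabla m|^2\le\int_{\partial\Omega}|\nabla\hat m|^2 .
$$
The weak convergence is therefore strong, and the normal derivative contributes nothing in the limit. This proves (13).

For arbitrary $X$, (13) implies
$$
\int_{\Psi_t(\Omega)}e-\int_\Omega e=t\int_{\partial\Omega}\hat e\,X\cdot n+o(t).
$$
So $V(m\circ\Psi_t)$ is differentiable at $t=0$. Its derivative vanishes, which is (14). ∎

The sample is *uniformly convex* if it is convex and all principal curvatures of $\partial\Omega$ are positive. Let $\mathcal X$ be the Hilbert space of maps in $H^1(\Omega;\mathbb R^3)$ whose trace is in $H^1(\partial\Omega)$. The point of the next estimate is that the field does not appear in it.

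**Lemma 7.** *Consider the full model in a uniformly convex sample. There are $c>0$ and compact linear operators $\mathcal C_a:\mathcal X\to L^2$, independent of $k$ and $r$, such that every stable state satisfies*
$$
c\Big(\int_\Omega|\nabla m|^2+\int_{\partial\Omega}|\nabla\hat m|^2\Big)\le\langle\partial_am,\mathcal C_am\rangle . \tag{15}
$$

**Proof.** *Step 1: the frame.* For small $\eta>0$, let $X_0=\sqrt\eta\,x$, and let $X_1,X_2,X_3$ be the columns of $(I-\eta xx^{\mathrm T})^{1/2}$. With $j$ summed from 0 to 3,
$$
X_j^aX_j^b=\delta_{ab}. \tag{16}
$$
For $j\ge1$ we have $X_j^a=\delta_{ja}-\frac\eta2x_jx_a+O(\eta^2)$ in $C^2(\overline\Omega)$. Therefore
$$
\gamma^{ab}_c:=X_j^a\partial_cX_j^b=\tfrac\eta2(x_a\delta_{bc}-x_b\delta_{ac})+O(\eta^2),
$$
$$
\beta_{bc}:=\partial_aX_j^b\,\partial_aX_j^c-2\partial_a\gamma_c^{ab}=-\eta\,\delta_{bc}+O(\eta^2). \tag{17}
$$
Take $X=\omega_jX_j$, with $\omega$ uniformly distributed on $S^3$, and put $m^t=m\circ\Psi_t$. Write $\mathbb E$ for the average over $\omega$, so that $\mathbb E\,\omega_i\omega_j=\delta_{ij}/4$. Stability gives $\mathbb EV(m^t)\ge V(m)$ for small $t>0$.

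*Step 2: exchange and applied field.* The average change in $\int_\Omega e$ is
$$
I_t(Z)=\mathbb E\int_\Omega\Big(e\circ\Psi_t+t\,\partial_cX^b\,S_{bc}\circ\Psi_t+\tfrac{t^2}2\partial_cX^a\partial_cX^b\,S_{ab}\circ\Psi_t-e\Big).
$$
Regard this as a linear functional of an arbitrary integrable pair $Z=(e,S)$, with $S$ symmetric. For smooth $Z$, Taylor's formula, (16) and integration by parts give
$$
\lim_{t\downarrow0}\frac8{t^2}I_t(Z)=\int_{\partial\Omega}\big(\partial_ne+2n_a\gamma^{ab}_cS_{bc}\big)+\int_\Omega\beta_{bc}S_{bc}. \tag{18}
$$

For integrable $Z$, change variables to $\Psi_t(\Omega)$ and expand the smooth coefficients in $t$. Near the boundary,
$$
s(\Psi_t^{-1}x)=s(x)+tX\cdot n+O(t^2).
$$
By (16), $X\cdot n$ has the law of $\omega_0$ at every point, and this law has a bounded density. Hence
$$
\mathbb P\big(x\in\Psi_t(\Omega)\big)-1_\Omega(x)=\varphi(s/t)+O(t)\,1_{\{|s|<Ct\}},
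$$
where $\varphi$ is odd, bounded, supported in $[-1,1]$, and nonpositive on $(0,1]$.

In the terms of order $t$ and $t^2$, replace $\Psi_t(\Omega)$ by $\Omega$. The term of order $t$ is then linear in $\omega$ and averages to zero. The coefficient of $t^2$ is identified by applying (18) to smooth $Z$ supported inside $\Omega$. The result is
$$
I_t(Z)=\int\varphi(s/t)\,e+\frac{t^2}8\int_\Omega\beta_{bc}S_{bc}+O\Big(t\int_{|s|<Ct}|Z|+t^3\|Z\|_{L^1}\Big). \tag{19}
$$

Now split the densities of $m$ as $Z=Z^0+Z^1$. Here $Z^0=\chi(s)(\hat e,\hat S)$, and $\chi$ is a cutoff equal to 1 near $s=0$.

In normal coordinates, $Z^0$ is a $C^1$ function of $s$ with values in $L^1(\partial\Omega)$. Since $\varphi$ is odd, (19) shows that the functionals $t^{-2}I_t$ are uniformly bounded in this norm. By density, (18) holds for $Z^0$. Because $\hat m$ is constant along normals,
$$
\partial_n\hat e=-\partial_an_b\,\hat S_{ab}. \tag{20}
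$$
In particular, the field term $k\hat y$ does not contribute.

The pair $Z^1$ vanishes outside $\Omega$, and $\int_{\Omega_t}|Z^1|=o(t)$ by (13). In (14), let the vector field approximate $1_{\Omega_\tau}n$. For almost every small $\tau$,
$$
\int_{\{s=\tau\}}\big(e-|\partial_nm|^2\big)=\int_{\partial\Omega}\hat e-\int_{\Omega_\tau}\big(e\operatorname{div}n-\partial_an_bS_{ab}\big)+\int_{\Omega_\tau}Nm\cdot\partial_nm .
$$
By (20), $\hat m$ satisfies the same identity without the two terms containing $\partial_nm$. The last integral is $o(\tau)$. Indeed, $Nm\in H^1$ has norm $O(\sqrt\tau)$ in $L^2(\Omega_\tau)$, while $\partial_nm$ has norm $o(\sqrt\tau)$. Subtracting the two identities gives
$$
\int_{\{s=\tau\}}(e-\hat e)\ge-o(\tau).
$$
Since $\varphi\le0$ on $(0,1]$, the first term of (19) for $Z^1$ is at most $o(t^2)$. The error term is also $o(t^2)$.

Adding the contributions of $Z^0$ and $Z^1$,
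$$
\limsup_{t\downarrow0}\frac8{t^2}I_t(Z)\le\int_{\partial\Omega}\big(-\partial_bn_c+2n_a\gamma_c^{ab}\big)\hat S_{bc}+\int_\Omega\beta_{bc}S_{bc}.
$$
The matrix $\nabla n$ is positive definite on tangent vectors, and $\gamma=O(\eta)$. By (17), we can fix $\eta$, depending only on $\Omega$, so that the right side is at most
$$
-c\Big(\int_\Omega|\nabla m|^2+\int_{\partial\Omega}|\nabla\hat m|^2\Big). \tag{21}
$$

*Step 3: stray field and anisotropy.* Put $\phi=Nm\in H^1(\Omega)$, and extend it to $H^1(\mathbb R^3)$. The remaining change in energy is
$$
f(t)+\tfrac12\langle m^t-m,N(m^t-m)\rangle,\qquad f(t)=\langle\phi,m^t-m\rangle .
$$
Here $(m^t-m)/t\to X^a\partial_am$ in $L^2$, and
$$
f'(t)=\int_{\Psi_t(\Omega)}\Big(\frac{X^a\phi}{\det D\Psi_t}\circ\Psi_t^{-1}\Big)\cdot\partial_am .
$$
By (13), this is differentiable at $0$, uniformly in $\omega$, with
$$
f''(0)=\int_{\partial\Omega}X^aX^bn_b\,\phi\cdot\partial_a\hat m-\int_\Omega\partial_b(X^aX^b\phi)\cdot\partial_am .
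$$
Clearly $\mathbb Ef'(0)=0$. By (16) and $\partial_n\hat m=0$, we also have $4\,\mathbb Ef''(0)=-\langle\partial_a\phi,\partial_am\rangle$. So $8t^{-2}$ times the average change tends to $\langle\partial_am,\mathcal C_am\rangle$, where
$$
\mathcal C_am=X_j^aN(X_j^b\partial_bm)-\partial_aNm=X_j^a[N_s,X_j^b]\,\partial_bm+[N_s,\partial_a]m-(\partial_aA)m .
$$
Together with (21), this proves (15).

It remains to check compactness. The commutator $[N_s,X_j^b]$ has a kernel bounded by $C|x-x'|^{-2}$, so it is compact on $L^2(\Omega)$. The operator $[N_s,\partial_a]$ is bounded from $H^1$ to $L^2$ by Lemma 2, and it vanishes on $H^1_0$. It therefore factors through the trace in $H^{1/2}(\partial\Omega)$, and this trace map is compact on $\mathcal X$. The last term is compact by Rellich's theorem. ∎

**Lemma 8.** *Consider the full model in a uniformly convex sample. There is a function $\Lambda(k)$, tending to $0$ as $k\to\infty$, such that for all large $k$, every $r$, every stable state and every ball,*
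$$
\int_{\Omega\cap B_\rho}e\le\Lambda(k)\,\rho .
$$

**Proof.** Since $\mathcal C_a$ is compact, for each $\delta>0$ there is $C_\delta$ with $\|\mathcal C_av\|\le\delta\|v\|_{\mathcal X}+C_\delta\|v\|$. By (15) and $|m|=1$, all stable states lie in one bounded subset of $\mathcal X$, whatever $k$ and $r$ are.

Take any sequence of stable states with $k\to\infty$. By (10), $\|m-r\|\to0$, so $\nabla m\rightharpoonup0$ in $L^2$. The sequence $\mathcal C_am$ is precompact, so (15) gives $\|\nabla m\|\to0$.

Next, (11) gives $k\int y^2\to0$. Since $V'(m)\xi=0$, (12) gives $k\int y(2-y)\to0$. Hence $\int_\Omega e\to0$. Apply (14) with $X=x-x_*$, where $x_*\in\Omega$ is fixed. As $X\cdot n$ has a positive lower bound, $\int_{\partial\Omega}\hat e\to0$ as well. Thus, for large $k$, all stable states satisfy
$$
\int_\Omega e+\int_{\partial\Omega}\hat e\le\sigma,\qquad 0<\sigma=\sigma(k)\le1,\qquad\sigma(k)\to0 .
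$$

Let $J(\rho)=\int_{\Omega\cap B_\rho(x_0)}e$ and $\theta(\rho)=J(\rho)/\rho$. Let $R\le1$, and suppose that either $x_0\in\partial\Omega$ or $B_R(x_0)\subset\Omega$. In (14), let $X$ approximate $(x-x_0)1_{B_\rho(x_0)}$. We have $3e-|\nabla m|^2\ge e$, and $|(x-x_0)\cdot n|\le C\rho^2$ on $\partial\Omega\cap B_\rho(x_0)$. So for almost every $\rho<R$,
$$
J\le\rho J'+C\sigma\rho^2+C\rho\sqrt J .
$$
This implies $(\sqrt{\theta+\sigma})'\ge-C\sqrt\sigma-C\rho^{-1/2}$, and hence
$$
\theta(\rho)\le C\big(\theta(R)+\sigma+R\big)\qquad\text{for }\rho\le R. \tag{22}
$$

For $\rho\ge\sqrt\sigma$, the bound $\theta(\rho)\le\sqrt\sigma$ is immediate. Taking $R=\sqrt\sigma$ in (22) gives $\theta\le C\sqrt\sigma$ for all balls centred on $\partial\Omega$. The same bound holds for any ball that meets $\partial\Omega$, since it lies in a ball of twice the radius centred there. For the remaining balls, use (22) with $R=\min\{\sqrt\sigma,\operatorname{dist}(x_0,\partial\Omega)\}$. The lemma follows with $\Lambda=C\sqrt\sigma$. ∎

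The main result can now be proven.

**Theorem 9.** *Consider the full model in a smooth, bounded, uniformly convex sample $\Omega\subset\mathbb R^3$. There is a finite $k_*=k_*(\Omega,A)$ such that, for every $k\ge k_*$ and every $r\in S^2$, the system (1), (2) has exactly one stable state. This state is the global minimizer of $V$. It tends to $r$ in $H^1$ as $k\to\infty$, uniformly in $r$.*

**Proof.** Let $m$ and $m'$ be stable for the same $k$ and $r$, with densities $e$ and $e'$. Put $f=|m-m'|$ and $w=\sqrt{e+e'}$. Then
$$
|\nabla m|+|\nabla m'|+\sqrt k\,\big(|m-r|+|m'-r|\big)\le Cw. \tag{23}
$$

For smooth $\phi$, let $\psi$ solve $k\psi-\Delta\psi=\phi$ with $\partial_n\psi=0$. For $v\in H^1$,
$$
\langle v,\phi\rangle=\langle\nabla v,\nabla\psi\rangle+k\langle v,\psi\rangle . \tag{24}
$$
For $k\ge1$, the Neumann resolvent estimate is
$$
\|\psi\|_{W^{2,3/2}}+\sqrt k\,\|\psi\|_{W^{1,3/2}}\le C\|\phi\|_{L^{3/2}} .
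$$
Hölder's inequality, Theorem 3, Lemma 8 and the embedding $W^{1,3/2}\subset L^3$ then give
$$
\int_\Omega fw\big(|\nabla\psi|+\sqrt k|\psi|\big)+\|f\|_{L^3}\|\psi\|_{L^3}\le C\epsilon_k\|f\|_{L^3}\|\phi\|_{L^{3/2}}, \tag{25}
$$
where $\epsilon_k=\sqrt{\Lambda(k)}+k^{-1/2}\to0$.

First take $v=m'\times m$. We have the identities
$$
m\times\partial_am-m'\times\partial_am'=\partial_av+(m-m')\times\partial_a(m+m'),
$$
$$
r\times(m-m')=v+(r-m')\times(m-m').
$$
Subtract the equations (5) for $m$ and $m'$, and use (24):
$$
\begin{aligned}
\langle v,\phi\rangle={}&-\langle(m-m')\times\partial_a(m+m'),\partial_a\psi\rangle-k\langle(r-m')\times(m-m'),\psi\rangle\\
&-\langle m\times Nm-m'\times Nm',\psi\rangle .
\end{aligned}
$$
By Lemma 2, $\|m\times Nm-m'\times Nm'\|_{L^{3/2}}\le C\|f\|_{L^3}$. So (23), (25) and duality give
$$
\|m'\times m\|_{L^3}\le C\epsilon_k\|f\|_{L^3}.
$$

Next take the scalar function $v=f^2$. By (23), $|\nabla v|+\sqrt k\,v\le Cfw$. Hence (24) and (25) give
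$$
\|f^2\|_{L^3}\le C\epsilon_k\|f\|_{L^3}.
$$

The components of $m-m'$ perpendicular and parallel to $m'$ have lengths $|m'\times m|$ and $f^2/2$. Therefore $\|f\|_{L^3}\le C\epsilon_k\|f\|_{L^3}$, and $f=0$ for large $k$.

A global minimizer exists and is stable, so it is the only stable state. Its convergence to $r$ was shown in the proof of Lemma 8. ∎

In an ellipsoid the stray field of a uniform state is uniform [2]. If $A$ is constant, $N$ therefore acts on constant vectors as a matrix $D\ge0$, and the target can be made the stable state exactly.

**Corollary 10.** *Consider the full model in an ellipsoid of any size, with $A$ constant. For every $r\in S^2$ and $k\ge k_*$, the control $u=k(r-m)+Dr$ leaves $m\equiv r$ as the only stable state.*

**Proof.** The control acts as the uniform field $kr+Dr$, whose magnitude is at least $k$. Theorem 9 applies to this field. Up to a constant, the energy is
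$$
\tfrac12\|\nabla m\|^2+\tfrac k2\|m-r\|^2+\tfrac12\langle m-r,N(m-r)\rangle,
$$
so $r$ is the global minimizer. ∎

A unique stable state need not attract every trajectory. In the uniaxial model, for example, $-r$ remains an equilibrium. Lemma 4 suggests a remedy, since the maps $g_p$ lower the energy on average. These maps can be produced by uniform fields.

For $a\in\mathbb R^3$, let $\Phi_a$ be the time-one flow on $S^2$ of
$$
F_a(m)=m\times a-\nu\,m\times(m\times a).
$$
An *impulse of area $a$* is the instantaneous jump $m\mapsto\Phi_a(m)$. Part (b) below justifies this idealization for weak solutions.

**Lemma 11.**

*(a) If $p$ is at a small distance $\varepsilon$ from $o$, then $g_p$ is a composition of a bounded number of impulses, each of area $O(\sqrt\varepsilon)$.*

*(b) Let $m^\tau$ be weak solutions on $[0,\tau]$ for the field $kr+a/\tau$, with $m^\tau(0)\to m_0$ in $H^1$ as $\tau\downarrow0$. Then $m^\tau(\tau)\to\Phi_a(m_0)$ in $H^1$.*

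**Proof.** (a) The rotation fields $R_a=m\times a$ span the Lie algebra of the Möbius group over $\mathbb C$, where $i$ acts as $m\times{}$. We have $F_a=(1-i\nu)R_a$ and $[F_a,F_b]=(1-i\nu)^2[R_a,R_b]$. Since $1-i\nu$ is not real, these fields span the algebra over $\mathbb R$. The commutator construction in the ball–box theorem [21, Ch. 2] gives (a).

(b) Write the tangential field of $m^\tau$ as $G+\tau^{-1}(a-(a\cdot m^\tau)m^\tau)$. Equations (3) and (4) become
$$
\partial_tm^\tau=m^\tau\times G+\nu G+\tau^{-1}F_a(m^\tau),
$$
$$
V(m^\tau(t))+\nu\int_0^t\|G\|^2\le V(m^\tau(0))+\frac1\tau\int_0^t\Theta(m^\tau),
$$
where
$$
\Theta(m)=V'(m)F_a(m)=-\nu\int_\Omega(a\cdot m)|\nabla m|^2+\langle Nm-kr,F_a(m)\rangle .
$$
Since $|\Theta|\le C(1+V)$, Gronwall's inequality bounds $V$ and $\int_0^\tau\|G\|^2$. Thus $\int_0^\tau\|G\|\to0$. For $0\le\alpha\le1$, it follows that $m^\tau(\alpha\tau)$ tends to $q(\alpha)=\Phi_{\alpha a}(m_0)$ strongly in $L^2$ and weakly in $H^1$.

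Along any sequence $\tau\downarrow0$, put
$$
\delta(\alpha)=\limsup\big(V(m^\tau(\alpha\tau))-V(q(\alpha))\big)=\limsup\tfrac12\|\nabla m^\tau(\alpha\tau)-\nabla q(\alpha)\|^2 .
$$
Expanding $|\nabla m^\tau|^2$ about $\nabla q$ gives
$$
\limsup|\Theta(m^\tau(\alpha\tau))-\Theta(q(\alpha))|\le2\nu|a|\,\delta(\alpha).
$$
Also $\frac d{d\alpha}V(q)=\Theta(q)$. By Fatou's lemma, $\delta(\alpha)\le2\nu|a|\int_0^\alpha\delta$, so $\delta=0$. ∎

The *pulsed control* is defined as follows. Fix any period $T>0$ and any small $\varepsilon>0$. Let $p_1,p_2,\dots$ be independent and uniformly distributed on the hyperbolic sphere of radius $\varepsilon$ about $o$. Apply (2) between the times $jT$. At time $jT$, apply the impulses of Lemma 11(a), so that
$$
m(jT^+)=g_{p_j}m(jT^-).
$$
This control is spatially uniform and uses no measurement.

A *trajectory* is a random process that obeys this rule, is a weak solution on each period, and has $p_j$ independent of its history before time $jT$. Weak solutions need not be unique, and any such nonanticipating choice is allowed. Trajectories exist: the set of weak solutions is compact in $C([0,T];L^2)$ and upper semicontinuous in the initial value in $H^1$, so it has a Borel selection.

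**Theorem 12.** *Let $m$ be a trajectory of the pulsed control, in any sample $\Omega$, starting from any $m_0\in H^1(\Omega;S^2)$.*

*(a) In the uniaxial model with $k>K$, almost surely $\|m(t)-r\|\to0$ as $t\to\infty$. Moreover,*
$$
\mathbb P\Big(\sup_{t\ge0}\|m(t)-r\|_{H^1}\ge R\Big)\le CR^{-2}\|m_0-r\|_{H^1}^2 .
$$

*(b) For any $N$ with $0\le N\le\kappa$, including the full model,*
$$
\limsup_{J\to\infty}\frac1J\sum_{j=1}^J\mathbb E\,Y(m(jT^-))\le2e^{4\varepsilon}(\kappa/k)^{2/3}.
$$

**Proof.** By Green's formula, for smooth $f$ on $\mathbb H$,
$$
\mathbb Ef(p_j)-f(o)=\int\mathcal Lf\,d\mu ,
$$
where $\mu$ is a positive measure on the ball of radius $\varepsilon$, with mass $\mu_\varepsilon>0$. Condition on the past, and apply this to $f(p)=V(g_pm(jT^-))$.

Put $V_j=V(m(jT^+))$, with $V_0=V(m_0)$. Let $y_j$, $Y_j$ be the values of $y$, $Y$ at time $jT^-$.

(a) From (4) and Lemma 4,
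$$
\mathbb E\big[V_j\mid\text{history before }jT\big]\le V_{j-1}-Q_j, \tag{26}
$$
where
$$
Q_j=\nu\int_{(j-1)T}^{jT}\|G\|^2+2(k-K)e^{-4\varepsilon}\mu_\varepsilon\|y_j\|^2 .
$$
Thus $\sum\mathbb EQ_j\le V(m_0)$, and $Q_j\to0$ almost surely. Since $\|\partial_tm\|^2=(1+\nu^2)\|G\|^2$,
$$
\sup_{(j-1)T\le t<jT}\|y(t)\|^2\le CQ_j . \tag{27}
$$
This gives the convergence.

By (26), $V_j$ is a nonnegative supermartingale. The second assertion follows from its maximal inequality and (4), because $V$ is comparable to $\|m-r\|_{H^1}^2$ in the uniaxial model.

(b) Using (6) in the same way,
$$
\mathbb EV_j-\mathbb EV_{j-1}\le\mu_\varepsilon|\Omega|\,\mathbb E\big[-2ke^{-4\varepsilon}Y_j^2+4\kappa e^{\varepsilon}\sqrt{2Y_j}\big].
$$
Sum over $j\le J$, and use $V\ge0$ and Jensen's inequality. The average $\bar Y=J^{-1}\sum_{j\le J}\mathbb EY_j$ then satisfies
$$
k\bar Y^2\le2\kappa e^{5\varepsilon}\sqrt{2\bar Y}+O(1/J),
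$$
which gives (b). ∎

In one dimension, the setting of [3], the convergence is exponential.

**Theorem 13.** *Consider the uniaxial model on $\Omega=(0,L)$.*

*(a) For every $k>0$, the control (2), without impulses, makes $r$ locally exponentially stable in $H^1$.*

*(b) For $k>K$ there are $C,c>0$ such that every trajectory of the pulsed control, from every initial state, satisfies*
$$
\mathbb E\|m(t)-r\|_{H^1}^2\le Ce^{-ct}\|m_0-r\|_{H^1}^2 .
$$

**Proof.** By (5), $m\times m_x$ vanishes at both ends of the interval, and its derivative is $m\times(G+Nm-kr)$. Since $|m\times(Nm-kr)|\le(k+K)\sqrt{2y}$,
$$
\|m_x\|_{L^\infty}^2\le C\Big(\|G\|^2+\int_0^Ly\Big). \tag{28}
$$
Because $m_x=(m\times m_x)\times m$, it also follows that $m\in L^2(0,T;H^2)$, with Neumann boundary conditions. Hence $dV/dt=-\nu\|G\|^2$ between impulses.

In the uniaxial model, (12) reads
$$
-\langle G,\xi\rangle=2V-\int_0^Ly|m_x|^2-\int_0^L\big((k+2K)y^2-Ky^3\big).
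$$
Here $\|\xi\|^2\le2V/k$. By (28) and $y\le2$, we have $\int y|m_x|^2\le C(\|G\|^2+\|y\|^2)$. Consequently, with no restriction on the energy,
$$
V\le C\big(\|G\|^2+\|y\|^2\big). \tag{29}
$$

(a) The Sobolev inequality gives $\|y\|^2\le CV^2$. If $V(m_0)$ is small, then $V$ stays small, and (29) gives $V\le C\|G\|^2$. Thus $dV/dt\le-cV$.

(b) Integrate (29) over the $j$th period. Since $V$ is nonincreasing there, (27) gives $V(m(jT^-))\le CQ_j$. Adding the energy dissipated during the period gives $V_{j-1}\le C_1Q_j$, for some $C_1>1$. By (26),
$$
\mathbb EV_j\le(1-1/C_1)\,\mathbb EV_{j-1},
$$
and the result follows. ∎

If the state can be measured, $p_j$ may instead be chosen to minimize $V(g_pm(jT^-))$ on the same sphere. The minimum does not exceed the average, so Theorems 12 and 13(b) then hold deterministically.

## 4 Example

Consider a uniaxial material with saturation magnetization $M_s$ and anisotropy field $H_K$, with the stray field included. Measuring fields in units of $M_s$, one can take $\kappa=1+H_K/M_s$. The easy axis may change from grain to grain, since Theorem 5(a) uses only the bound on $N$. By (10), every stable state has positive mean magnetization along the applied field once that field exceeds
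$$
2\sqrt2\,(M_s+H_K).
$$
Within this model, no constriction, cavity or grain structure can raise the coercive field above this value.

The third component of the magnetization is essential. For planar spins on a ring, the winding number is constant on $H^1$-neighbourhoods. Each winding class therefore contains a stable state at every field strength, and no analogue of Theorem 5(b) holds.

The use of the $L^2$-norm in Theorem 12(a) reflects a topological obstruction. In the shell $1<|x|<2$, take $m_0=x/|x|$. The impulses preserve the degree on concentric spheres. A trajectory that is continuous in $(x,t)$ between impulses thus keeps degree one, and $\frac12\|\nabla m\|^2\ge4\pi$ at all times. It cannot converge to $r$ in $H^1$.

Finally, the estimate in Theorem 13(b) requires either randomness or measurement. Under any deterministic open-loop uniform field, the uniform states evolve by a homeomorphism of $S^2$. At each time, one of them is at $-r$.

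## 5 Conclusion

A finite uniform field leaves exactly one stable state in every smooth uniformly convex ferromagnet described by the full model, whatever its size. Any hysteresis loop traced through stable states therefore closes at a finite field. In a homogeneous ellipsoid, every uniform magnetization can be made the only stable state.

For arbitrary shapes, stable states obey the saturation bound (10). In the uniaxial model the critical gain is exactly $K$. Above it, weak random impulses give almost sure convergence from every initial state.

Some questions are not settled here. The threshold $k_*$ comes from a compactness argument and is not explicit. It is not determined whether uniform convexity can be dropped from Theorem 9. With the stray field included, only the averaged estimate of Theorem 12(b) has been proven for trajectories, and their global convergence to the unique stable state remains open.

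## References

[1] K. A. Morris, "What is hysteresis?," *Appl. Mech. Rev.*, vol. 64, 2011.

[2] W. F. Brown, *Micromagnetics*. Interscience, 1963.

[3] A. Chow and K. A. Morris, "Control of the Landau–Lifshitz equation," *Automatica*, vol. 67, 2016; arXiv:1509.05834.

[4] A. Chow, "Asymptotic stability of the Landau–Lifshitz equation," arXiv:1708.07545, 2017.

[5] F. Alouges and K. Beauchard, "Magnetization switching on small ferromagnetic ellipsoidal samples," *ESAIM Control Optim. Calc. Var.*, vol. 15, pp. 676–711, 2009.

[6] C. Jiao and H. M. Tai, "Local exact controllability of Landau–Lifshitz–Gilbert equation," arXiv:2606.18980, 2026.

[7] E. Dumas and S. Labbé, "Hysteresis for ferromagnetism: asymptotics of some 2-scale Landau–Lifshitz model," arXiv:1109.4352, 2011.

[8] F. Alouges, G. Di Fratta and B. Merlet, "Liouville type results for local minimizers of the micromagnetic energy," *Calc. Var. Partial Differential Equations*, vol. 53, 2015.

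[9] E. C. Stoner and E. P. Wohlfarth, "A mechanism of magnetic hysteresis in heterogeneous alloys," *Phil. Trans. R. Soc. A*, vol. 240, 1948.

[10] P. F. Leung, "On the stability of harmonic maps," in *Harmonic Maps*, Lecture Notes in Math. 949, Springer, 1982.

[11] J. Markdahl, J. Thunberg and J. Gonçalves, "Almost global consensus on the $n$-sphere," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[12] R. G. Casten and C. J. Holland, "Instability results for reaction diffusion equations with Neumann boundary conditions," *J. Differential Equations*, vol. 27, 1978.

[13] H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations," *Publ. RIMS*, vol. 15, 1979.

[14] M. Struwe, "Uniqueness of harmonic maps with small energy," *Manuscripta Math.*, vol. 96, 1998.

[15] A. Galda and V. M. Vinokur, "Linear dynamics of classical spin as Möbius transformation," arXiv:1610.00762, 2016.

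[16] K. Beauchard, P. S. Pereira da Silva and P. Rouchon, "Stabilization of an arbitrary profile for an ensemble of half-spin systems," arXiv:1202.5407, 2012.

[17] F. Alouges and A. Soyeur, "On global weak solutions for Landau–Lifshitz equations: existence and nonuniqueness," *Nonlinear Anal.*, vol. 18, pp. 1071–1084, 1992.

[18] G. Di Fratta, M. Innerberger and D. Praetorius, "Weak-strong uniqueness for the Landau–Lifshitz–Gilbert equation in micromagnetics," arXiv:1910.04630, 2019.

[19] G. Carbou and P. Fabrie, "Regular solutions for Landau–Lifschitz equation in a bounded domain," *Differential Integral Equations*, vol. 14, 2001.

[20] F. Chiarenza and M. Frasca, "A remark on a paper by C. Fefferman," *Proc. Amer. Math. Soc.*, vol. 108, pp. 407–409, 1990.

[21] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.
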